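\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\NY}{\mathsf{NY}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\dl}[2]{[#1\!:\!#2]}
\newcommand{\wk}[2]{\llbracket #1\!:\!#2\rrbracket}

\title{Ethical Dilemmas under Individual and Joint\\ Limits on Sacrifice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A limit on sacrifice can restrict what one agent does or what several agents do together. This paper studies the dilemma modality of Naumov and Yew under an arbitrary pattern of such limits. The games have perfect information, finitely many agents, possibly infinitely many actions, and an outcome for every action profile. Limits are finite, and in decision problems rational. Call two agents linked if some limit restricts them jointly. The main result is that the logic of dilemmas and coalition power, or of dilemmas and blameworthiness, is decidable if and only if the unlinked pairs form a forest. For the dilemma modality alone, the paper gives a strongly complete axiomatization for every pattern. The original axioms, together with nontermination, suffice exactly when all agents are linked. Axioms that compare boundedly many limits suffice exactly when the link graph is connected. Satisfiability for this modality is PSPACE-complete for each fixed pattern and NEXPTIME-complete when the pattern is part of the input.
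\end{abstract}

\section{Introduction}

Operators $a$ and $b$ control two floodgates on a rising river. Each of them must turn her gate east or west. If they agree, the town on that side is flooded. If they disagree, the levee breaks and both towns are flooded, see Table~\ref{flood}. Let the cost of a decision be the number of towns that it is certain to flood, beyond the one town that must be lost anyway. Suppose that a regulation sets the limit on this cost to zero.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc}
\toprule
$a\backslash b$ & east & west\\ \midrule
east & Eastville & both\\
west & both & Westville\\ \bottomrule
\end{tabular}
\caption{Flooded towns.}\label{flood}
\end{table}

If the regulation applies to the \emph{joint} decision, then it excludes the two profiles in which the operators disagree. Each action of $a$ now settles the statement $p$, ``Eastville is flooded'', and so does each action of $b$. In the notation of Naumov and Yew~\cite{ny}, the operators face the same dilemma:
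\begin{equation}\label{both}
\dl{a}{p,\neg p}_0\wedge\dl{b}{p,\neg p}_0 .
\end{equation}
If the regulation applies to \emph{individual} decisions, then it excludes nothing and statement~(\ref{both}) is false. In fact, it is false in any game with individual limits in which all profiles have outcomes. An action of $a$ that forces $p$ could be played against an action of $b$ that forces $\neg p$.

Naumov and Yew discuss these two readings for a fleet of self-driving cars and adopt the individual one. Statement~(\ref{both}) is nevertheless consistent in their complete logical system, because they allow a profile to end the game without any outcome. We ask what the logic of dilemmas is when every profile has an outcome, under either reading and under every mixture of the two.

The answer depends on a graph. Call two agents \emph{linked} if some limit restricts them jointly. For finitely many agents and finite limits (rational, in decision problems), we prove the following.
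\begin{enumerate}
\item The logic of dilemmas and coalition power, over games of arbitrary size, is decidable if and only if the graph of \emph{unlinked} pairs is a \emph{forest} (Theorem~\ref{forest}). The same holds for dilemmas and blameworthiness (Theorem~\ref{blame}).
\item The dilemma modality alone always has a strongly complete axiomatization (Theorem~\ref{completeness}). The system of~\cite{ny}, with a nontermination axiom, is complete if and only if the link graph is \emph{complete}. Axioms that compare boundedly many limits suffice if and only if this graph is \emph{connected} (Theorem~\ref{classification}).
\item Satisfiability for the dilemma modality alone is PSPACE-complete for each fixed pattern of limits, and NEXPTIME-complete when the pattern is part of the input (Theorem~\ref{complexity}). The proof also confirms the conjecture of~\cite{ny} that the original system is complete for finite games and decidable (Theorem~\ref{original}).
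\end{enumerate}

Thus, once termination is removed, the original axioms describe the joint reading rather than the individual one. The first result also shows how sensitive reasoning about dilemmas and blame is to the way a regulation is drawn up. It is decidable for one jointly regulated fleet of any size and one outside car, but undecidable for two fleets of two cars. If agents stand in a ring and only neighbors are linked, then it is decidable for four agents and undecidable for five. In the last case the proof uses tilings of the hyperbolic plane.

\section{Overview}

The next three sections define the games, the language, and its semantics. After a review of related work, we combine the dilemma modality with coalition power and with blameworthiness and prove the forest criterion. The remaining sections treat the dilemma modality alone. They give the axioms, prove completeness, compare individual and joint limits, and determine the complexity.

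\section{Strategic Game with Policies}

Let $\A$ be a finite nonempty set of agents. We write $f=_Cg$ if functions $f$ and $g$ agree on set $C$.

\begin{definition}
A policy is a pair $(a,Q)$ such that $a\in Q\subseteq\A$. Agent $a$ is its holder and $Q$ is its scope. A policy structure $\Pol$ is a set of policies in which every agent holds at least one policy. Two distinct agents are linked if some scope contains both. The link graph joins linked agents. The autonomy graph is its complement.
\end{definition}

Under \emph{individual policies}, all scopes are singletons. Every graph on $\A$ is the link graph of some policy structure.

\begin{definition}\label{game}
A $\Pol$-game is a tuple $(W,\Delta,M,|\cdot|,\pi)$ with a set $W$ of states, a nonempty set $\Delta$ of actions, and a valuation $\pi$ that maps propositional variables to subsets of $W$, such that
\begin{enumerate}
\item $M\subseteq W\times\Delta^\A\times W$, and for each state $w$ and profile $\delta\in\Delta^\A$ there is at least one state $u$, called an outcome, with $(w,\delta,u)\in M$,
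\item for each policy $(a,Q)\in\Pol$, the cost $|\delta|_w^{a,Q}\in[0,+\infty]$ depends only on $w$ and the restriction of $\delta$ to $Q$,
\item in each state, some profile has cost $0$ for all policies.
\end{enumerate}
\end{definition}

A \emph{sacrifice function} is a function $s:\A\to[0,+\infty)$. Its values are called \emph{limits}, and $0$ denotes the zero function. Profile $\delta$ is \emph{$s$-admissible} in state $w$ if $|\delta|_w^{a,Q}\le s(a)$ for every policy $(a,Q)$.

The games of~\cite{ny}, which we call \emph{terminating games}, have individual policies and do not require outcomes to exist. That paper also allows the limit $+\infty$. Under individual policies this makes no difference to satisfiability of a formula: $+\infty$ can be replaced by a number above all its other limits. Under joint policies an infinite limit would switch a policy off and so change the link graph. We keep limits finite, except when speaking of terminating games.

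\section{Syntax}

Fix a countably infinite set of propositional variables. A coalition is a nonempty set of agents. As in~\cite{ny}, language $\Phi$ has the grammar
$$\phi:=p\mid\neg\phi\mid\phi\to\phi\mid\dl{C}{X}_s,$$
for coalitions $C$, finite nonempty sets of formulae $X$, and sacrifice functions $s$. The \emph{weak dilemma} $\wk{C}{X}_s$ abbreviates $\bigvee_{\varnothing\ne Z\subseteq X}\dl{C}{Z}_s$, and $\Diamond_s\phi$ abbreviates $\neg\dl{\A}{\neg\phi}_s$. Language $\Phi^\Sm$ has, in addition, the coalition power modality $\Sm_C^s\phi$. An occurrence of a modality or a variable is \emph{outermost} if it is not inside the argument of a modality.

\section{Semantics}

A strategy of coalition $C$ is a function $t\in\Delta^C$. Let $\Out_w^s(t)$ be the set of all outcomes, in state $w$, of the $s$-admissible profiles that extend $t$. Strategy $t$ \emph{forces} $\phi$ under $s$ if $\phi$ holds in all states of $\Out_w^s(t)$.

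\begin{definition}
Relation $w\Vdash\phi$ has the usual clauses for variables and Boolean connectives, and
\begin{enumerate}
\item $w\Vdash\dl{C}{X}_s$ if every strategy of $C$ forces some member of $X$ under $s$, and no nonempty proper subset of $X$ has this property,
\item $w\Vdash\Sm_C^s\phi$ if some strategy of $C$ that has an $s$-admissible extension forces $\phi$ under $s$.
\end{enumerate}
\end{definition}

So, $\wk{C}{X}_s$ says that every strategy of $C$ forces some member of $X$, and $\Diamond_s\phi$ says that $\phi$ holds in some outcome of an $s$-admissible profile. Dilemmas can be recovered from weak dilemmas:
\begin{equation}\label{strong}
\dl{C}{X}_s\leftrightarrow\wk{C}{X}_s\wedge\bigwedge_{\phi\in X,\ X\ne\{\phi\}}\neg\wk{C}{X\setminus\{\phi\}}_s .
\end{equation}
Adding duplicates of an action changes no truth values. We can therefore give several games a common set of actions and take their disjoint union.

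\section{Literature Review}

The dilemma modality and the question of individual versus joint limits come from~\cite{ny}. Cao and Naumov~\cite{cn} study blameworthiness with a cost of sacrifice. Without costs, $\Sm$ is Pauly's modality~\cite{pauly}, and in deterministic games the weak dilemma is dual to a case of the socially friendly modality of Goranko and Enqvist~\cite{ge}.

The closest recent work is Ciardelli's inquisitive action logic~\cite{ciardelli}. It expresses dilemmas and powers of single agents, without costs, and is axiomatized and decidable. Its representation theorem extends the two-player theorem of van Benthem, Bezhanishvili, and Enqvist~\cite{bbe}. We use their two conditions in Definition~\ref{certificate}. Chen, Ju, and {\AA}gotnes prove representation theorems for two agents~\cite{cja1} and for games without independence of agents~\cite{cja2}. In these works independence is either assumed or dropped as a whole.

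The two extreme cases of Theorem~\ref{forest} have known analogues. When any set of profiles can be the admissible one, the dependence logic of Baltag and van Benthem is decidable~\cite{bb}. With three independent agents, group STIT logic is undecidable, as Herzig and Schwarzentruber show using products of S5~\cite{hs}. Our Lemma~\ref{triangle} adapts their idea. That lemma needs only deterministic games without costs, so for three or more agents and unrestricted action sets it is at odds with the decidability claim in~\cite{ge}. We use no results of that paper. What is new in Theorem~\ref{forest} is the boundary between the two extremes.

Costs that depend on a few agents resemble payoffs in graphical games~\cite{kls}, for which Harjes and Naumov give a graph-dependent logic of functional dependence~\cite{hn}. We also borrow several methods: quasimodels~\cite{gkwz}, Mazurkiewicz traces and local views~\cite{traces}, and the one-step analysis of modal logics~\cite{sp}. Our notion of width is modeled on $k$-ary axiomatizations of database dependencies~\cite{cfp}.

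\section{Ethical Dilemma and Coalition Power}

In this section the policy structure is fixed and all limits are rational.

\subsection{Networks}

\begin{definition}
A network is a nonempty set $R$ of profiles that contains every profile which, on each scope, agrees with some member of $R$.
\end{definition}

The $s$-admissible profiles of any state form a network. Two sets of agents are \emph{apart} if they are disjoint and no link joins them. A \emph{cluster} is a nonempty set of agents that induces a connected subgraph of the link graph. The \emph{$E$-class} of $\delta\in R$ consists of the members of $R$ that agree with $\delta$ outside $E$.

\begin{lemma}\label{exchange}
Let $E$ and $F$ be apart, and let $\delta,\delta'$ lie in one $(E\cup F)$-class of a network $R$. The profile equal to $\delta'$ on $E$ and to $\delta$ elsewhere belongs to $R$.
\end{lemma}
\begin{proof}
It agrees with $\delta$ on each scope that misses $E$. A scope that meets $E$ misses $F$, and on such a scope it agrees with $\delta'$.
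\end{proof}

Both halves of Theorem~\ref{forest} use a network in which every action records its own history. For a cluster $E$, let $E^+$ consist of $E$ and all agents linked to a member of $E$. A \emph{term} is either $0$ or a pair $\langle E,\gamma\rangle$, where $E$ is a cluster and $\gamma$ assigns previously constructed terms to the agents in $E^+$. Let $\Sigma$ be a set of clusters, viewed as an alphabet. For each word $x$ over $\Sigma$ we define a profile $\delta_x$ of terms. For the empty word, all actions are $0$. Further,
$$\delta_{xE}(a)=\begin{cases}\langle E,\ \delta_x|_{E^+}\rangle,&\text{if }a\in E,\\ \delta_x(a),&\text{otherwise.}\end{cases}$$
Let $U_\Sigma$ be the set of all profiles $\delta_x$. Write $x\sim y$ if $y$ can be obtained from $x$ by repeatedly swapping adjacent letters that are apart.

\begin{lemma}\label{free}
\begin{enumerate}
\item If $x\sim y$, then $\delta_x=\delta_y$.
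\item If $\delta_x=_C\delta_y$, where $C\subseteq\A$, then $x\sim zx'$ and $y\sim zy'$ for some words $z,x',y'$ such that no letter of $x'$ or $y'$ meets $C$. In particular, $\delta_x=\delta_y$ implies $x\sim y$.
\item $U_\Sigma$ is a network.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $E$ and $F$ are apart, then $E$ misses $F^+$ and $F$ misses $E^+$. Thus, $\delta_{xEF}=\delta_{xFE}$.

2. Each occurrence of a letter in $x$ creates a term. The new action of an agent has her previous action as a proper subterm. Hence, if an occurrence of $E$ precedes an occurrence of $F$ and these clusters are not apart, then the first term is a proper subterm of the second. In particular, different occurrences create different terms.

Call an occurrence visible if its term is a subterm of $\delta_x(a)$ for some $a\in C$. Every occurrence of a letter that meets $C$ is visible. An invisible occurrence is apart from all later visible ones. Thus, $x\sim zx'$, where $z$ lists the visible occurrences and $x'$ the invisible ones. Similarly, $y\sim z'y'$. The positions of $z$, and those of $z'$, correspond bijectively to the nonzero subterms of the actions of $C$. Two positions whose letters are not apart come in the subterm order in both words. Therefore, $z\sim z'$.

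3. Suppose that profile $\eta$ agrees with some member of $U_\Sigma$ on each single agent and on each linked pair. We show that $\eta\in U_\Sigma$ by induction on the total size of its terms. This is clear if all of them are $0$. Otherwise, let $\eta(a)=\tau=\langle E,\gamma\rangle$ be a largest one. Then $a\in E\in\Sigma$, and $\gamma$ is a restriction of a member of $U_\Sigma$.

Let $\eta(b)=\tau$ and let $c$ be linked to $b$. Take $\delta_x$ that agrees with $\eta$ on $\{b,c\}$. If a letter containing $c$ came after the occurrence that created $\tau$, then $\eta(c)$ would be larger than $\tau$. Hence, $\eta(c)=\tau$ if $c\in E$, and $\eta(c)=\gamma(c)$ otherwise. Because $E$ is connected, $\eta$ equals $\tau$ on all of $E$ and equals $\gamma$ on $E^+\setminus E$.

Let $\eta'$ equal $\gamma$ on $E^+$ and $\eta$ elsewhere. Each single agent and each linked pair lies inside $E^+$ or misses $E$. So, the induction hypothesis applies to $\eta'$. If $\eta'=\delta_y$, then $\eta=\delta_{yE}$.
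\end{proof}

\subsection{Forests}

\emph{Network formulae} are built from variables by Boolean connectives and modalities $\V_E$, where $E\subseteq\A$. They are evaluated at the profiles of a network with a valuation. Formula $\V_E\psi$ holds at $\delta$ if $\psi$ holds somewhere in the $E$-class of $\delta$. Let $\Box_E$ stand for $\neg\V_E\neg$.

Formula $\V_\varnothing\psi$ is equivalent to $\psi$. By Lemma~\ref{exchange}, $\V_{E\cup F}\psi$ is equivalent to $\V_E\V_F\psi$ when $E$ and $F$ are apart. Thus, it suffices to consider a network formula $\phi$ in which all subscripts are clusters. A \emph{type} is a set of subformulae of $\phi$ that respects the Boolean connectives.

\begin{definition}\label{certificate}
A certificate for $\phi$ assigns to each cluster $E$ a family $\mathcal L_E$ of nonempty sets of types so that
\begin{enumerate}
\item if $\sigma\in L\in\mathcal L_E$, then a subformula $\V_E\psi$ is in $\sigma$ iff $\psi$ is in some member of $L$,
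\item the members of any $L\in\mathcal L_E$ agree on all subformulae $\V_F\psi$ with $F\supseteq E$,
\item the union $\bigcup\mathcal L_E$ is the same for all $E$, and some type in it contains $\phi$,
\item if $E$ and $F$ are apart and $L\in\mathcal L_E$, then there are $\mathcal R\subseteq\mathcal L_E$ and $\mathcal C\subseteq\mathcal L_F$ such that $L\in\mathcal R$, $\bigcup\mathcal R=\bigcup\mathcal C$, and each member of $\mathcal R$ meets each member of $\mathcal C$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{cert}
If the autonomy graph is a forest, then $\phi$ is satisfiable in a network iff it has a certificate.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ Let $\mathcal L_E$ consist of the sets of types realized on $E$-classes. Items 1--3 are immediate. For item 4, take the $E$-classes and the $F$-classes inside one $(E\cup F)$-class. Each of the former meets each of the latter by Lemma~\ref{exchange}.

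$(\Leftarrow)$ Let $\Sigma$ be the set of all clusters, and let graph $T$ join the clusters that are apart. On singletons, $T$ is the autonomy graph. If $|E|\ge2$, then at most one agent lies outside $E^+$, because the autonomy graph has no cycle of length four. So, such a cluster has at most one neighbor in $T$. Hence, $T$ is a forest.

A \emph{trace} is a $\sim$-class of words. Let $\End(x)$ be the set of last letters of the words in trace $x$. We use the following standard facts~\cite{traces}. Set $\End(xE)$ consists of $E$ and those members of $\End(x)$ that are apart from $E$. Thus, $\End(x)$ is a clique of $T$ and has at most two elements. Given $E$, each trace has a unique form $xE^i$ with $E\notin\End(x)$. Given an edge $EF$ of $T$, each trace has a unique form $xE^iF^j$ with $E,F\notin\End(x)$. For such $x$, we call $\{xE^i\mid i\ge0\}$ the \emph{$E$-line} and $\{xE^iF^j\mid i,j\ge0\}$ the \emph{$EF$-plane} based at $x$.

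We will label all traces by types. A labeled $E$-line is \emph{good} if its labels form a member of $\mathcal L_E$ and each of them occurs on it infinitely often.

\emph{Step 1: a good labeling of the $E$-line based at $x$ extends to the $EF$-plane based at $x$ so that all $E$-lines and $F$-lines in this plane are good.} Let $L$ be the set of labels of the line, and take $\mathcal R,\mathcal C$ from item 4. For $i\ge0$, choose $K_i\in\mathcal C$ that contains the label of $xE^i$. Each member of $\mathcal C$ meets $L$ and each label recurs, so we can use each member of $\mathcal C$ infinitely often. For $j\ge1$, choose $L_j\in\mathcal R$, again using each member infinitely often. Trace $xE^iF^j$ will get a label from the nonempty set $K_i\cap L_j$.

List all tasks ``put $\sigma\in L_j$ in row $j$'' and ``put $\sigma\in K_i$ in column $i$'', each infinitely many times. Because $\bigcup\mathcal R=\bigcup\mathcal C$, each task has infinitely many suitable cells. Carry out the tasks in order, always in an unused cell. Then fill each remaining cell with any member of its set $K_i\cap L_j$.

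\emph{Step 2: all traces can be labeled so that all lines are good.} Label the empty trace by a type from item 3 that contains $\phi$. Treat the traces in order of length. At stage $x$ we complete the labeling of all lines and planes based at $x$. Trace $x$ itself is already labeled, as it is empty or lies on a line with a shorter base.

Remove $\End(x)$ from $T$. Since $T$ is a forest and $\End(x)$ is a clique, each remaining tree has at most one vertex $E$ adjacent to some $F\in\End(x)$. If there is one, make it the root. The $E$-line based at $x$ lies in an $EF$-plane with a shorter base, so it is already good. If there is none, choose any root $E$ and give the $E$-line based at $x$ a good labeling that starts with the label of $x$. This is possible by item 3. Now go down the tree. For each parent $E$ and child $F$, label the $EF$-plane based at $x$ by Step 1. This also labels the $F$-line based at $x$.

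No trace is labeled twice. Indeed, the traces newly labeled at stage $x$ are of two kinds. The first is $y=xE^i$, where $i\ge1$ and $E$ is neither in $\End(x)$ nor adjacent to it. Then $\End(y)=\{E\}$. The second is $y=xE^iF^j$, where $i,j\ge1$ and $E,F\notin\End(x)$. Then $\End(y)=\{E,F\}$. In both cases $y$ determines the stage $x$ and the vertex or edge of $T$ at which it is labeled.

\emph{Step 3.} By Lemma~\ref{free}, traces correspond bijectively to the profiles of network $U_\Sigma$. Read the valuation off the labels. We show by induction that a subformula holds at $\delta_x$ iff it is in the label of $x$. Only the case $\V_F\psi$ needs an argument. If this formula is in the label of $x$, then by item 1 formula $\psi$ is in a label on the $F$-line through $x$. This line lies in the $F$-class of $\delta_x$.

Conversely, let $\psi$ be in the label of $y$, where $\delta_y$ agrees with $\delta_x$ outside $F$. Then $\V_F\psi$ is in the label of $y$ by item 1. By Lemma~\ref{free}, traces $x$ and $y$ arise from a common trace by appending letters $E\subseteq F$. Each such step stays on an $E$-line. By item 2, formula $\V_F\psi$ is in the label of $x$. Therefore, $\phi$ holds at the profile of the empty word.
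\end{proof}

\begin{lemma}\label{decidable}
If the autonomy graph is a forest, then satisfiability for $\Phi^\Sm$ is decidable.
\end{lemma}
\begin{proof}
A network formula has finitely many candidate certificates, so network satisfiability is decidable by Lemma~\ref{cert}. We decide $\phi\in\Phi^\Sm$ by recursion on modal depth. Depth zero is propositional logic. Otherwise, rewrite the outermost dilemmas by~(\ref{strong}), and try all truth values for the outermost variables.

By recursion, compute the set $\Theta$ of satisfiable conjunctions that choose, for each argument of an outermost modality, either it or its negation. Let $K$ consist of $0$ and all limits on outermost modalities. A \emph{tag} consists of a nonempty subset of $\Theta$ and a number from $K$ for each policy. Introduce a variable for each tag. A network formula can say that each profile has exactly one tag, that profiles which agree on $Q$ have the same number for $(a,Q)$, and that some profile has all numbers $0$. Let $\mathit{adm}_s$ say that the number for each policy $(a,Q)$ is at most $s(a)$. Let $\mathit{all}_\psi$ say that all conjunctions in the tag choose $\psi$. Translate
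\begin{align*}
\wk{C}{X}_s&\quad\text{as}\quad\Box_\A\bigvee_{\psi\in X}\Box_{\A\setminus C}(\mathit{adm}_s\to\mathit{all}_\psi),\\
\Sm_C^s\psi&\quad\text{as}\quad\V_\A\big(\mathit{adm}_s\wedge\Box_{\A\setminus C}(\mathit{adm}_s\to\mathit{all}_\psi)\big).
\end{align*}

Given a state, take the network of the profiles whose costs are all at most $\max K$. Tag each profile by the conjunctions true in its outcomes and by its costs, rounded up to $K$. Then each outermost modality has the truth value of its translation.

Conversely, given a tagged network $R$, take the disjoint union of games satisfying the members of $\Theta$ and add a new state. In this state, the cost of $\delta$ for $(a,Q)$ is the number carried by the members of $R$ that agree with $\delta$ on $Q$, or $+\infty$ if there are none. Because $R$ is a network, the profiles with finite costs are exactly its members. Let each of them lead to one state for each conjunction in its tag, and let the other profiles lead anywhere. Again, each outermost modality has the truth value of its translation. The variables can be given any values in the new state.
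\end{proof}

\subsection{Cycles}

In this subsection all sacrifice functions are $0$ and are omitted. We write $\bar e$ for the coalition $\A\setminus\{e\}$.

\begin{lemma}\label{triangle}
If the autonomy graph has a triangle $a,b,c$, then satisfiability for $\Phi^\Sm$ is undecidable.
\end{lemma}
\begin{proof}
It is undecidable whether a formula $\phi$ with modalities $\V_{\{a\}},\V_{\{b\}},\V_{\{c\}}$ is satisfiable on a product of three nonempty sets. This is Maddux's theorem on the logic $\mathrm{S5}^3$~\cite{maddux,gkwz}. Take a variable $q_\psi$ for each subformula $\psi$ of $\phi$, and let $\beta$ say that these variables respect the Boolean connectives. Form the conjunction of $\Diamond q_\phi$, $\wk{\A}{\beta}$, all formulae $\wk{\A}{q_\psi,\neg q_\psi}$, and, for each subformula $\psi=\V_{\{e\}}\chi$,
$$\wk{\bar e}{q_\psi,\ \neg q_\psi\wedge\neg q_\chi}\wedge\neg\Sm_{\bar e}(q_\psi\wedge\neg q_\chi).$$

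If a state satisfies this conjunction, then each admissible profile determines the values of all $q_\psi$. The displayed formula says that on each $\{e\}$-class either $q_\psi$ holds everywhere and $q_\chi$ somewhere, or both fail everywhere. By induction, $q_\psi$ holds exactly where $\psi$ does. So, $\phi$ holds at an admissible profile. The $\{a,b,c\}$-class of this profile is a product by Lemma~\ref{exchange}.

Conversely, given a product model of $\phi$, let $a,b,c$ choose the three coordinates at no cost, and let the outcome record the subformulae true at the chosen point. This game satisfies the conjunction.
\end{proof}

For longer cycles we use the right-angled Coxeter groups
$$\Gamma_k=\langle e_1,\dots,e_k\mid e_i^2=1,\ e_ie_{i+1}=e_{i+1}e_i\rangle,\qquad k\ge4,$$
with indices modulo $k$. Multiplying $g\in\Gamma_k$ on the right by a generator changes its length by one. If two distinct generators $e,f$ both shorten $g$, then they are neighbors on the cycle and $gef$ is shorter than $g$ by two~\cite{davis}. Hence, at most two generators shorten $g$.

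The \emph{domino problem} of a finitely generated group has as input a finite set $I$ of tiles and a relation $H_e\subseteq I\times I$ for each generator $e$. It asks whether there is a map $\lambda$ from the group to $I$ with $(\lambda(g),\lambda(ge))\in H_e$ for all $g$ and $e$. This problem is undecidable for $\mathbb Z^2$~\cite{berger} and for the fundamental group of any closed orientable surface of genus at least two~\cite{abm}. Undecidability does not depend on the generators, and it passes from a finitely generated subgroup to the group~\cite{abj}.

Group $\Gamma_4$ is the product of two infinite dihedral groups and contains $\mathbb Z^2$. For $k\ge5$, group $\Gamma_k$ is generated by the reflections in the sides of a compact right-angled hyperbolic $k$-gon~\cite{davis}. By Selberg's lemma it has a torsion-free orientation-preserving subgroup of finite index, which is such a surface group. Therefore, the domino problem of $\Gamma_k$ is undecidable for each $k\ge4$.

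\begin{lemma}\label{cycle}
If the autonomy graph has an induced cycle $e_1,\dots,e_k$ with $k\ge4$, then satisfiability for $\Phi^\Sm$ is undecidable.
\end{lemma}
\begin{proof}
Identify these agents with the generators of $\Gamma_k$ and consider an instance of the domino problem. The generators are involutions, so we may replace each $H_e$ by the symmetric relation $H_e\cap H_e^{-1}$. We may assume that it is nonempty. Take variables $p_e$ and satisfiable, pairwise incompatible propositional formulae $\theta_i$, $i\in I$, in other variables. Let $\phi$ be the conjunction, over all generators $e$, of
\begin{gather}
\wk{e}{p_e,\neg p_e}\wedge\neg\Sm_{\bar e}\,p_e\wedge\neg\Sm_{\bar e}\neg p_e,\label{flip}\\
\wk{\bar e}{\{(p_e\wedge\theta_i)\vee(\neg p_e\wedge\theta_j)\mid(i,j)\in H_e\}}.\label{match}
\end{gather}
We show that $\phi$ is satisfiable iff a tiling $\lambda$ exists.

$(\Rightarrow)$ By~(\ref{flip}), in an admissible profile the action of $e$ determines the value of $p_e$. Call two admissible profiles \emph{$e$-opposite} if they agree on $\bar e$ and give $p_e$ different values. By~(\ref{flip}) again, every admissible profile has an $e$-opposite one.

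By induction on length, we assign to each $g\in\Gamma_k$ an admissible profile $\eta_g$ that is $e$-opposite to $\eta_{ge}$ whenever $e$ shortens $g$. Profile $\eta_1$ is any admissible profile. If only $e$ shortens $g$, take any profile $e$-opposite to $\eta_{ge}$. If $e$ and $f$ both shorten $g$, let $h=gef$. Then $gf=he$ and $ge=hf$. By the induction hypothesis, $\eta_{he}$ is $e$-opposite and $\eta_{hf}$ is $f$-opposite to $\eta_h$. Let $\eta_g$ take the action of $e$ from $\eta_{he}$ and all other actions from $\eta_{hf}$. It is admissible by Lemma~\ref{exchange}, because $e$ and $f$ are not linked. It is $e$-opposite to $\eta_{hf}$ and $f$-opposite to $\eta_{he}$, as required.

Thus, $\eta_g$ and $\eta_{ge}$ are $e$-opposite for all $g$ and $e$. Choose an outcome of each $\eta_g$. By~(\ref{match}), it satisfies $\theta_i$ for exactly one tile $i=\lambda(g)$. Profiles $\eta_g$ and $\eta_{ge}$ extend the same strategy of $\bar e$, so $(\lambda(g),\lambda(ge))\in H_e$ by~(\ref{match}) and the symmetry of $H_e$.

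$(\Leftarrow)$ Let $\Sigma=\{\{e_1\},\dots,\{e_k\}\}$. Consider a state in which the cost of $\delta$ for $(a,Q)$ is $0$ if $\delta$ agrees on $Q$ with a member of $U_\Sigma$, and is $1$ otherwise. By Lemma~\ref{free}, the admissible profiles are exactly the members of $U_\Sigma$. The cycle is induced, so letters that are apart commute in $\Gamma_k$. Hence, $\delta_x$ determines the element $g_x\in\Gamma_k$ represented by $x$. Let the outcome of $\delta_x$ satisfy $\theta_{\lambda(g_x)}$, and let it satisfy $p_e$ iff $e$ occurs in $x$ an odd number of times. The rest of the game is arbitrary.

By item 2 of Lemma~\ref{free} with $C=\{e\}$, the action of $e$ determines $p_e$. Profiles $\delta_x$ and $\delta_{xe}$ are $e$-opposite. This gives~(\ref{flip}). By the same item with $C=\bar e$, if $\delta_y=_{\bar e}\delta_x$, then $g_y=g_x$ when the parities of $e$ agree and $g_y=g_xe$ when they differ. This gives~(\ref{match}).
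\end{proof}

A shortest cycle in a graph is induced. So, Lemmas~\ref{decidable}, \ref{triangle}, and~\ref{cycle} yield the main result.

\begin{theorem}\label{forest}
For any policy structure $\Pol$, satisfiability in $\Pol$-games of formulae of $\Phi^\Sm$ with rational limits is decidable if and only if the autonomy graph of $\Pol$ is a forest. If it is not a forest, then the problem is undecidable already for modal depth one and zero limits. \qed
\end{theorem}

\section{Ethical Dilemma and Blameworthiness}

Naumov and Yew combine dilemmas with blameworthiness, for one agent and without sacrifice, by evaluating formulae at pairs $(w,u)$ of states. The same can be done here. Variables are evaluated at $u$. A strategy forces $\phi$ if $(w,u')\Vdash\phi$ for all $u'\in\Out_w^s(t)$, and dilemmas are defined from this as before. Finally, $(w,u)\Vdash\B_C^s\phi$ if $(w,u)\Vdash\phi$ and some strategy of $C$ that has an $s$-admissible extension forces $\neg\phi$ under $s$.

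\begin{theorem}\label{blame}
For any policy structure $\Pol$, satisfiability in $\Pol$-games for the language of dilemmas and blameworthiness with rational limits is decidable if and only if the autonomy graph of $\Pol$ is a forest.
\end{theorem}
\begin{proof}
For propositional $\chi$, we have $w\Vdash\Sm_C^s\chi$ iff $(w,u)\Vdash\dl{C}{\chi}_s\vee\Diamond_s\B_C^s\neg\chi$. The formulae in Lemmas~\ref{triangle} and~\ref{cycle} have propositional arguments and no outermost variables, so both reductions carry over.

For the other direction, consider the finitely many valuations $\nu$ of the variables of the input. By recursion, we compute for each subformula $\phi$ a formula $\phi_\nu\in\Phi^\Sm$ such that $(w,u)\Vdash\phi$ iff $w\Vdash\phi_\nu$ whenever $u$ has valuation $\nu$. Variables become constants, and Boolean connectives are kept. For a modality, split into cases according to which formulae $\psi_\mu$ hold in $w$, where $\psi$ ranges over its arguments. In each case, replace $\psi$ by the propositional formula $\psi'$ that is true in exactly those valuations $\mu$ for which $\psi_\mu$ holds. A dilemma then becomes a dilemma of $\Phi$, and $\B_C^s\psi$ becomes $\psi_\nu\wedge\Sm_C^s\neg\psi'$. A state with any given valuation can be added to a game, so $\phi$ is satisfiable iff some $\phi_\nu$ is. Now apply Lemma~\ref{decidable}.
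\end{proof}

\section{Axioms}

From now on the language is $\Phi$, and limits can be any nonnegative reals. System $\NY$ of~\cite{ny} consists of propositional tautologies, the axioms
\begin{enumerate}
\item Combination: $\dl{C}{X}_s\to(\dl{C}{Y}_s\to\wk{C}{\{\phi\wedge\psi\mid\phi\in X,\psi\in Y\}}_s)$,
\item Monotonicity: $\dl{C}{X}_{s'}\to\wk{D}{X}_s$, for $C\subseteq D$ and $s\le s'$,
\item Minimality: $\dl{C}{X}_s\to\neg\dl{C}{Y}_s$, for $Y\subsetneq X$,
\item No Alternatives: $\dl{C}{\phi}_s\to\dl{D}{\phi}_s$,
\end{enumerate}
and the rules of Modus Ponens, Necessitation, and Substitution:
$$\frac{\phi,\quad\phi\to\psi}{\psi}\qquad\frac{\phi}{\dl{C}{\phi}_s}\qquad\frac{\{\phi\to\tau(\phi)\mid\phi\in X\}}{\dl{C}{X}_s\to\wk{C}{\tau(X)}_s}.$$
By Theorems 2 and 3 of~\cite{ny}, it is sound and strongly complete for terminating games. A derivation of a formula with finite limits never needs $+\infty$, which can be replaced throughout by a large number. Equivalence~(\ref{strong}) follows from Minimality, and $\wk{C}{X}_s\to\wk{C}{X}_r$ for $r\le s$ follows from Monotonicity.

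Our new axiom generalizes the argument against statement~(\ref{both}). A \emph{claim} is a weak dilemma. If a claim $c=\wk{D}{Y}_r$ is false, then $D$ has a strategy that the other agents can complete, for each $\psi\in Y$, so that $\psi$ may fail. We give names to the actions involved and recombine them in the ways that the links allow.

\begin{definition}\label{test}
Let $N$ be a set of claims. A test profile $\omega$ over $N$ assigns to each agent $a$ a name $(c,\psi)$, where $c=\wk{D}{Y}_r\in N$, $\psi=*$ if $a\in D$, and $\psi\in Y$ if $a\notin D$. Linked agents must name the same claim and, unless one of them names $*$, the same formula. Sacrifice function $\|\omega\|$ maps $a$ to $r(a)$, where $r$ is the subscript of the claim named by $a$.
\end{definition}

For $c=\wk{D}{Y}_r\in N$ and $\psi\in Y$, the \emph{basic} test profile $\omega_{c,\psi}$ assigns $(c,*)$ to the members of $D$ and $(c,\psi)$ to everyone else.

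\begin{definition}\label{selection}
Let $P$ and $N$ be sets of claims. A selection $f$ for $(P,N)$ chooses a formula $f(e,t)\in X$ for each $e=\wk{C}{X}_s\in P$ and each restriction $t$ to $C$ of a test profile over $N$. The demands of a test profile $\omega$ are the set
$$f[\omega]=\{f(e,\omega|_C)\mid e=\wk{C}{X}_s\in P,\ \|\omega\|\le s\}$$
and all sets $f[\omega]\cup\{\neg\psi\}$ such that $\omega=\omega_{c,\psi}$ for some $c\in N$.
\end{definition}

System $\mathsf L_\Pol$ adds two axioms to $\NY$:
\begin{enumerate}\setcounter{enumi}{4}
\item Nontermination: $\neg\dl{C}{\bot}_s$,
\item Recombination: for finite sets of claims $P$ and $N$,
$$\bigwedge P\wedge\neg\bigvee N\to\bigvee_f\bigwedge_\omega\bigwedge_\Gamma\Diamond_{\|\omega\|}\bigwedge\Gamma,$$
where $f$ ranges over selections for $(P,N)$, $\omega$ over test profiles over $N$, and $\Gamma$ over the demands of $\omega$ under $f$.
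\end{enumerate}
The system depends only on the link graph of $\Pol$. An instance of Recombination is \emph{simple} if $N$ is a singleton and all claims in $P\cup N$ have the same subscript.

\begin{lemma}\label{sound}
Every theorem of $\mathsf L_\Pol$ holds in all states of all $\Pol$-games.
\end{lemma}
\begin{proof}
Monotonicity holds because $\Out_w^s(t)$ can only shrink when $t$ is extended or $s$ is lowered. No Alternatives holds because $\bigcup_{t\in\Delta^C}\Out_w^s(t)$ does not depend on $C$. Nontermination holds because this union is nonempty. The rest of $\NY$ is immediate.

Let the antecedent of Recombination hold in $w$. For each $c=\wk{D}{Y}_r\in N$, fix a strategy $t_c$ of $D$ that forces no member of $Y$ under $r$. For each $\psi\in Y$, fix an $r$-admissible extension $\delta_{c,\psi}$ of $t_c$ with an outcome in which $\psi$ fails. For agent $a$, interpret name $(c,*)$ as $t_c(a)$ and name $(c,\psi)$ as $\delta_{c,\psi}(a)$. This turns a test profile $\omega$ into a profile $\hat\omega$, and a restriction $t$ into a strategy $\hat t$.

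The scope of a policy $(a,Q)$ is a clique of the link graph. So, $\omega$ agrees on $Q$ with some $\omega_{c,\psi}$, and $\hat\omega=_Q\delta_{c,\psi}$. Because $a\in Q$, claim $c$ is the one named by $a$. Hence, $\hat\omega$ is $\|\omega\|$-admissible.

For $e=\wk{C}{X}_s\in P$, let $f(e,t)$ be a member of $X$ that $\hat t$ forces under $s$. All outcomes of $\hat\omega$ then satisfy $f[\omega]$, and there is at least one. If $\omega=\omega_{c,\psi}$, then $\hat\omega=\delta_{c,\psi}$, so one of them also satisfies $\neg\psi$.
\end{proof}

\section{Completeness}

Let $c_0=\wk{\A}{\bot}_0$, and let $f$ be a selection for $(P,N)$, where $c_0\in N$. Suppose that all names are actions and that a state $u_\Gamma$ is given for each demand $\Gamma$. To \emph{wire} a state $w$ by $f$ is to define its costs and outcomes as follows. The cost of $\delta$ for $(a,Q)$ is $r(a)$ if $\delta=_Q\omega_{c,\psi}$ for some $c=\wk{D}{Y}_r\in N$ and $\psi\in Y$. Otherwise it is $+\infty$. The outcomes of a test profile are the states $u_\Gamma$ for its demands $\Gamma$. All other profiles lead to $w$. Profile $\omega_{c_0,\bot}$ has zero costs, so $w$ meets the requirements of Definition~\ref{game}.

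\begin{lemma}\label{wire}
Let $w$ be wired by $f$ and let $c$ be a claim. Suppose that each $u_\Gamma$ satisfies those members of $\Gamma$ that are arguments of $c$ or their negations. Then $w\Vdash c$ if $c\in P$, and $w\nVdash c$ if $c\in N$.
\end{lemma}
\begin{proof}
Each scope is a clique, and each agent and each linked pair lies in a scope. So, the profiles with finite costs are exactly the test profiles. Each agent holds a policy, so a test profile $\omega$ is $s$-admissible iff $\|\omega\|\le s$.

If $c=\wk{C}{X}_s\in P$, then a restriction $t$ of a test profile to $C$ forces $f(c,t)$, and other strategies have no admissible extensions. If $c=\wk{D}{Y}_r\in N$, consider the strategy in which all members of $D$ play $(c,*)$. For each $\psi\in Y$, its $r$-admissible extension $\omega_{c,\psi}$ has an outcome that satisfies $\neg\psi$.
\end{proof}

\begin{lemma}\label{compact}
Let $w$ be a maximal consistent set of $\mathsf L_\Pol$. Let $P_w$ be the set of claims in $w$ and $N_w$ the set of all other claims. There is a selection for $(P_w,N_w)$ whose demands are all consistent. If the link graph is connected, the same holds for the system with only simple instances of Recombination.
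\end{lemma}
\begin{proof}
The selections form a product of finite sets, which is compact. Fix a test profile, possibly a formula $\neg\psi$ as in Definition~\ref{selection}, and finitely many members of $P_w$. Consistency of the corresponding finite part of a demand depends on finitely many values of $f$, so it is a closed condition. It suffices to meet any finite number of these conditions.

They involve only finite sets $P\subseteq P_w$ and $N\subseteq N_w$. By Recombination, there is a selection for $(P,N)$ all of whose formulae $\Diamond_{\|\omega\|}\bigwedge\Gamma$ belong to $w$. Each such $\Gamma$ is consistent by Necessitation. Any extension of this selection meets the given conditions.

If the link graph is connected, then in a test profile all agents name the same claim. Coalitions are nonempty, so the selection can be defined separately for each $c=\wk{D}{Y}_r\in N$. Let $P_c$ consist of the claims $\wk{C}{X}_r$ such that $\wk{C}{X}_s\in P$ for some $s\ge r$. Then $P_c\subseteq w$ by Monotonicity. The simple instance for $(P_c,\{c\})$ gives a selection $f_c$ with consistent demands. Put $f(\wk{C}{X}_s,t)=f_c(\wk{C}{X}_r,t)$ whenever $t$ names $c$ and $r\le s$. Other values of $f$ enter no demand.
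\end{proof}

\begin{theorem}[strong completeness]\label{completeness}
For any policy structure $\Pol$, a subset of $\Phi$ is consistent in $\mathsf L_\Pol$ if and only if it is satisfied in a state of a $\Pol$-game. If the link graph is connected, then simple instances of Recombination suffice.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{sound}. For the other, let the states be the maximal consistent sets and the actions be all names. Let $w\in\pi(p)$ iff $p\in w$. By Nontermination, $c_0\in N_w$. Wire each $w$ by a selection from Lemma~\ref{compact}, taking as $u_\Gamma$ a maximal consistent extension of $\Gamma$. By induction on $\phi$, we have $w\Vdash\phi$ iff $\phi\in w$. Indeed, if this holds for the members of $X$, then by Lemma~\ref{wire} it holds for all claims with arguments in $X$, and by~(\ref{strong}) it holds for $\dl{C}{X}_s$. Finally, every consistent set is contained in a state.
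\end{proof}

\section{Individual vs Joint Limits}

The Recombination axiom is more complicated than the axioms of $\NY$. In this section we determine when it can be dropped and when it can be replaced by axioms that compare few sacrifice functions.

\begin{lemma}\label{clique}
System $\NY$ with Nontermination is complete for $\Pol$-games iff the link graph is complete. In this case it is strongly complete.
\end{lemma}
\begin{proof}
If the link graph is complete, then all test profiles are basic. In the proof of Lemma~\ref{sound}, each $\hat\omega$ is then one of the profiles $\delta_{c,\psi}$, which are admissible and have outcomes by choice. So, Recombination is valid in terminating games. By the completeness theorem of~\cite{ny}, it is derivable in $\NY$. Now apply Theorem~\ref{completeness}.

Suppose that $a$ and $b$ are distinct and not linked. Let $D=\A\setminus\{a,b\}$ and consider
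$$\wk{a}{p,\neg p}_0\wedge\wk{b}{p,\neg p}_0\to\wk{D}{p,\neg p}_0.$$
If $D$ is empty, read the consequent as $\dl{a}{p}_0\vee\dl{a}{\neg p}_0$. If the consequent fails, then there are admissible profiles $\delta=_D\delta'$ with outcomes that satisfy $p$ and $\neg p$, respectively. By the antecedent, $\delta(a)$ forces $p$ and $\delta'(b)$ forces $\neg p$. By Lemma~\ref{exchange}, these two actions occur in one admissible profile, which has an outcome. So, the formula is valid in $\Pol$-games.

It fails in the floodgate game when all scopes are $\A$ and the members of $D$ have no effect. System $\NY$ with Nontermination is sound for that game by Lemma~\ref{sound}, so it does not derive the formula.
\end{proof}

\begin{definition}
The width of a formula is the number of different sacrifice functions on its outermost modalities. The logic of $\Pol$-games has width $k$ if each valid formula of $\Phi$ is a propositional consequence of valid formulae of width at most $k$.
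\end{definition}

Suppose that in a sound and complete system all axioms other than tautologies, and the conclusions of all rules other than Modus Ponens, have width at most $k$. Then the logic has width $k$, however many axioms and rules there are. For $\NY$ this bound is two. So, by Theorem~\ref{completeness}, the logic has width two whenever the link graph is connected.

\begin{lemma}\label{wide}
If the link graph is disconnected, then the logic of $\Pol$-games does not have width $k$ for any $k$.
\end{lemma}
\begin{proof}
Split $\A$ into coalitions $A$ and $B$ that are apart, and pick $a\in A$ and $b\in B$. Let $(i,j)$ denote the sacrifice function with limit $i$ for $a$, limit $j$ for $b$, and limit $0$ for everyone else. Take an odd $m>\max(k,2)$ and let $n=2m+1$. For variables $p,q,x_1,\dots,x_m,y_1,\dots,y_m$, with $x_{m+1}=x_1$, let
$$\theta=\bigwedge_{i=1}^m\big(x_i\wedge y_i\to(p\leftrightarrow q)\big)\wedge\big(x_{i+1}\wedge y_i\to\neg(p\leftrightarrow q)\big).$$
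Let $\kappa$ be the conjunction of the following formulae, for $1\le i\le m$:
\begin{gather*}
\wk{A}{p,\neg p}_{(m,m)},\qquad\wk{B}{q,\neg q}_{(m,m)},\qquad\wk{A}{\theta}_{(m,m)},\\
\wk{A}{p,\neg p,x_i}_{(i,n-i)},\qquad\neg\wk{A}{p,\neg p}_{(i,n-i)},\\
\wk{B}{q,\neg q,y_i}_{(n-i,i)},\qquad\neg\wk{B}{q,\neg q}_{(n-i,i)}.
\end{gather*}

\emph{Step 1: $\neg\kappa$ is valid.} Each scope lies inside $A$ or inside $B$. So, $(i,j)$-admissibility is the conjunction of a condition on the strategy of $A$, which depends only on $i$, and a condition on the strategy of $B$, which depends only on $j$. If $\kappa$ holds, then some strategy $t_i$ of $A$ forces neither $p$ nor $\neg p$ under $(i,n-i)$. Thus, it meets the condition for $i$ and forces $x_i$. Choose strategies $t'_j$ of $B$ in the same way. Profile $t_i\cup t'_j$ is $(i,j)$-admissible, and $(i,j)$ is below each of $(m,m)$, $(i,n-i)$, and $(n-j,j)$. Hence, its outcomes satisfy $x_i\wedge y_j\wedge\theta$. Under $(m,m)$, strategy $t_i$ fixes a value $\alpha_i$ of $p$ and $t'_j$ fixes a value $\beta_j$ of $q$. By $\theta$, we have $\alpha_i=\beta_i\ne\alpha_{i+1}$ around a cycle of odd length, which is impossible.

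\emph{Step 2: games $G_1,\dots,G_m$.} View a tuple $(i,j,\alpha,\beta)\in\{1,\dots,m\}^2\times\{0,1\}^2$ as the valuation in which $x_i$ and $y_j$ are true, $p$ and $q$ have values $\alpha$ and $\beta$, and all other variables are false. Let $O$ be the set of tuples that satisfy $\theta$. The states of $G_l$ are the members of $O$, which loop at no cost, and a root $w$ in which all variables are false.

Let $\gamma$ be a proper coloring, by $0$ and $1$, of the cycle $1,\dots,m$ with vertex $l$ removed. The actions are \emph{plain} pairs $(c,\alpha)$, where $c\in\{0,\dots,n+1\}$ and $\alpha\in\{0,1\}$, and a \emph{marked} copy of $(i,\gamma(i))$ for each vertex $i\ne l$. In $w$, each policy held by $a$ or $b$ charges the first component of its holder's action. All other costs are zero, and the actions of other agents are ignored. If $a$ plays $(c,\alpha)$ and $b$ plays $(d,\beta)$, then the outcomes are
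\begin{itemize}
\item all of $O$, if $c+d>n$,
\item the tuples in $O$ with $i=c$, if $c+d=n$ and the action of $a$ is marked,
\item the tuples in $O$ with $j=d$, if $c+d=n$ and the action of $b$ is marked,
\item otherwise, the tuples $(i,j,\alpha,\beta)\in O$ such that $i=c$ if the action of $a$ is marked, and $j=d$ if the action of $b$ is marked.
\end{itemize}
The second and third cases exclude each other because $n>2m$. Outcomes always exist. If both actions are marked, this is because $\gamma$ is proper. Otherwise, as $m\ge3$, the indices can be chosen so that $\theta$ imposes no condition.

\emph{Step 3: for each $s$, all games $G_l$, with at most one exception, agree in $w$ on all dilemmas with subscript $s$.} Truth in the states of $O$ does not depend on $l$. So, these dilemmas depend only on the maximal sets among $\Out_w^s(t)$, $t\in\Delta^C$, for each $C$. Let $c$ and $d$ be the integer parts of $s(a)$ and $s(b)$. If $c+d>n$, then $O$ is the only maximal set.

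Let $c+d\le n$. If $c+d=n$, call a marked action \emph{critical} when it is played by $a$ at cost $c$ or by $b$ at cost $d$. There is at most one critical action. Erasing a noncritical mark in an admissible profile keeps it admissible and can only add outcomes. We may therefore ignore the noncritical marked actions. What remains does not depend on $l$, unless $c+d=n$ and one of $c,d$ is in $\{1,\dots,m\}$.

Say $1\le c\le m$; the other case is symmetric. The exception is $l=c$. For any other $l$, the critical action exists, and we check that its color is irrelevant. Let $O_c$ be the set of tuples in $O$ with $i=c$. Against an action of $b$ of cost $d$, the critical action yields exactly $O_c$. Against a cheaper action, it yields a subset both of $O_c$ and of what its plain copy yields. So, for a coalition that contains $a$, it contributes only the set $O_c$ and subsets of it. For a coalition without $a$, it adds $O_c$ to $\Out_w^s(t)$ if $t$ allows $b$ to act at cost $d$, and adds nothing otherwise. Neither effect depends on $\gamma$.

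\emph{Step 4.} Let propositional valuation $v$ make all variables false and give each formula $\dl{C}{X}_s$ the value that it has in $w$ in at least $m-1$ of the games. A formula of width at most $k$ has at most $k<m$ exceptional games. So, $v$ gives it the value that it has in $w$ in some $G_l$. Thus, $v$ satisfies all valid formulae of width at most $k$.

The conjuncts of $\kappa$ with subscript $(m,m)$ hold in every $G_l$. The conjuncts with index $i$ hold in $G_l$ for $l\ne i$. Indeed, under $(i,n-i)$ the critical action forces $x_i$ and leaves $p$ open, while every other action of $a$ forces $p$ or $\neg p$. The case of $b$ is symmetric. Hence, $v$ satisfies $\kappa$. So, the valid formula $\neg\kappa$ is not a propositional consequence of valid formulae of width at most $k$.
\end{proof}

We have proved the following classification.

\begin{theorem}\label{classification}
For any policy structure $\Pol$, in language $\Phi$ with finite limits,
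\begin{enumerate}
\item system $\NY$ with Nontermination is complete for $\Pol$-games if and only if the link graph is complete,
\item the logic of $\Pol$-games has width $k$ for some $k$ if and only if the link graph is connected, and then it has width two. \qed
\end{enumerate}
\end{theorem}

\section{Complexity}

\begin{theorem}\label{complexity}
A formula of $\Phi$ that is satisfiable in a $\Pol$-game is satisfiable in a finite one. For rational limits, satisfiability is PSPACE-complete for each fixed $\Pol$. If the agents and $\Pol$ are part of the input, then it is NEXPTIME-complete, already for individual policies, zero limits, and modal depth one.
\end{theorem}
\begin{proof}
For finite $P$ and $N$ with $c_0\in N$, formula $\bigwedge P\wedge\neg\bigvee N$ is satisfiable iff some selection has only satisfiable demands. Necessity is the soundness of Recombination. For sufficiency, take the disjoint union of games that satisfy the demands, wire a new state, and apply Lemma~\ref{wire}. The new state can have any valuation, and the new game is finite if the given games are.

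This gives a recursive test for a set of subformulae of the input and their negations. If the set has no modalities, use propositional logic. Otherwise, rewrite the outermost dilemmas by~(\ref{strong}). Guess values of the outermost variables and claims that make the set true, and add $c_0$ to the false claims. Guess a selection and test each of its demands. Modal depth decreases at each call, which also gives the finite model property.

There are polynomially many names. So, each call involves at most exponentially many test profiles, and the whole test runs in nondeterministic exponential time. For fixed $\Pol$ there are polynomially many test profiles, and the test runs in nondeterministic polynomial space, which equals PSPACE. Modality $\dl{a}{\phi}_0$ is the box of an arbitrary serial relation, so PSPACE-hardness follows from Ladner's theorem for the logic KD~\cite{ladner}.

The following problem is NEXPTIME-complete~\cite{pra}. Given a propositional formula $\theta(p_1,\dots,p_n,q_1,\dots,q_m)$ and sets $I_j\subseteq\{1,\dots,n\}$, can each $q_j$ be replaced by a Boolean function of $(p_i)_{i\in I_j}$ so that $\theta$ becomes a tautology? Take agents $0,\dots,n$ with individual policies and the formula
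$$\bigwedge_{i=1}^n\dl{\{i\}}{p_i,\neg p_i}_0\wedge\bigwedge_{j=1}^m\wk{\{0\}\cup I_j}{q_j,\neg q_j}_0\wedge\dl{\A}{\theta}_0.$$
Suitable functions give a game without costs that satisfies it, in which agent $i$ chooses the value of $p_i$. Conversely, suppose that it holds. Fix a zero-cost action of agent $0$. For each $i\ge1$, minimality gives a zero-cost action that forces $p_i$ and one that forces $\neg p_i$. Each combination of these actions is admissible and has an outcome. This outcome satisfies $\theta$, and the value of $q_j$ in it depends only on the choices of the agents in $I_j$.
\end{proof}

The same argument settles the question left open in the conclusion of~\cite{ny}.

\begin{theorem}\label{original}
System $\NY$ is weakly complete for finite terminating games. If all limits are rational or $+\infty$, then derivability in $\NY$ is PSPACE-complete, even when the finite set of agents is part of the input.
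\end{theorem}
\begin{proof}
Run the test above with basic test profiles only and without adding $c_0$. The condition on selections is necessary by the proof of Lemma~\ref{sound}, because the profiles $\delta_{c,\psi}$ have outcomes. For sufficiency, wire the new state as follows. A name of a claim with subscript $r$ costs $r(a)$ to agent $a$. All other actions, of which we include at least one, cost $0$. Basic test profiles lead to the states for their demands, and all other profiles have no outcomes. The second paragraph of the proof of Lemma~\ref{wire} applies, since only basic test profiles contribute outcomes. There are polynomially many of them, so the test runs in polynomial space. Hardness follows from Ladner's theorem for the logic K~\cite{ladner}. By the soundness and completeness theorems of~\cite{ny}, validity coincides with derivability.
\end{proof}

\section{Conclusion}

In games where every profile has an outcome, the scopes of finite limits on sacrifice govern the logic of dilemmas through three properties of a graph. Completeness of the link graph decides whether the original axioms, with Nontermination, suffice. Its connectivity decides whether axioms of bounded width suffice. Acyclicity of its complement decides whether coalition power or blameworthiness can be added without losing decidability.

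The models built in Lemma~\ref{cert} are infinite, and we do not know whether the forest criterion holds for finite games. We also leave open the exact complexity in the forest case, and the logic of joint limits whose costs must be sums of individual costs.

\end{document}
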